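# Towards Understanding How Much Data Noisy Gradient Descent Can Memorize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods can fit random labels with a number of parameters proportional to the sample size, but little is proved about how many labels they can fit. Montanari and Subag computed an algorithmic threshold for a Gaussian surrogate of this problem and reached it with a specially designed algorithm. Their simulations suggest that the threshold also governs a non-Gaussian model, and that stochastic gradient descent nearly reaches it. They left both phenomena open. Their non-Gaussian model is a two-layer non-overlapping convolutional network. We prove that on this network, perturbed gradient descent with noise annealing attains the predicted training error in polynomial time from every initialization. The result holds for every non-affine Lipschitz activation, including ReLU, and for every mini-batch size, provided that the number of patches grows faster than the filter size.

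## 1 Introduction

Neural networks trained by gradient methods can fit labels that carry no information about the inputs (Zhang et al., 2017). With far more parameters than samples, this can be explained by linearizing the network at its initialization. When the number of samples $n$ is proportional to the number of parameters $d$, the weights must travel far, and linearization no longer tells us what training error is reachable.

Montanari and Subag (2023) study this regime by replacing the $n$ residuals with independent Gaussian processes on the sphere. They derive an explicit threshold for the training error and attain it by message passing followed by Hessian descent. They also simulate a non-Gaussian model, the *average of ridges*. There they observe that the Gaussian formula stays accurate and that stochastic gradient descent (SGD) comes close to it. They single out this universality, and the near-optimality of SGD, as important directions for mathematical work. This leads to our question:

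<p align="center"><b><i>Can a gradient method, run on an actual neural network, reach the algorithmic threshold for fitting random labels?</i></b></p>

The average of ridges is a two-layer non-overlapping convolutional neural network (CNN), $a^\top\sigma(Z^\top w)$. Zhou et al. (2019) studied the same architecture for another purpose, namely recovering a teacher from the population loss. Their idea is to evaluate the gradient at a heavily perturbed point, which convolves the loss with the noise, and then to anneal the noise. Their landscape has one spurious optimum. Ours is an empirical landscape with no teacher, so there is no target towards which the gradient could point.

We show that the idea nevertheless answers the question. While the noise is large, the convolved loss has no stable point above the threshold curve. Once the noise is smaller, we use a different mechanism. By the heat equation, reducing the noise lowers the loss at a rate given by the *mean* eigenvalue of the Hessian. At a stable point the *bottom* of the bulk spectrum is nonnegative. We prove that the gap between the two is the same function of the training error everywhere on the sphere. Annealing therefore makes progress at least at the threshold rate, whichever local optimum the iterate happens to be near.

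This settles the achievability half of the universality problem when there are many more patches than filter weights. To our knowledge, no algorithm was previously proved to reach the threshold on this network. We do not prove a matching lower bound, and we do not treat SGD without injected noise.

Section 2 presents the model and the algorithm, Sections 3 and 4 give the analysis, and Section 5 discusses related work. The appendices contain the remaining proofs.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^d$, and $P_w=I-ww^\top$. The variable $U$ is standard normal, and $W_1$ is the Wasserstein distance. Constants $c,C>0$ do not depend on $d$, and $o(1)$ refers to $d\to\infty$.

## 2 Model and Algorithm

### 2.1 Neural Network Model

The inputs $Z_1,\dots,Z_n\in\mathbb R^{d\times k}$ have independent $N(0,1)$ entries. The columns $Z_{ij}$ of $Z_i$ are its patches. We train the filter $w\in\mathbb S$ to minimize
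$$\mathrm{Err}(w)=\frac1n\sum_{i=1}^n\big(a^\top\sigma(Z_i^\top w)-y_i\big)^2 .$$

**Assumption 1.**

1. The activation $\sigma$ is fixed, Lipschitz and not affine, with $\mathbb E\sigma(U)=0$. The output weight is a fixed $a\in\{\pm k^{-1/2}\}^k$.
2. As $d\to\infty$, we have $n/d\to\alpha\in(0,\infty)$, $k/d\to\infty$ and $k\le d^{C_0}$.
3. The labels are deterministic and uniformly bounded, with $|y|^2/n\to\xi_0>0$.

Centering $\sigma$ amounts to a fixed output bias. Random signs drawn independently of the inputs are covered by conditioning on them.

Let $\sigma_\ell$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. For $q\in(0,1)$ define
$$\xi(q)=\xi_0+\sum_{\ell\ge1}\sigma_\ell^2q^\ell,\qquad b_0=\xi(q)-\xi_0,\qquad b_1=q\xi'(q),\qquad b_2=q^2\xi''(q).$$
All three $b$'s are positive. For $v\ge0$ let
$$z(q,v)=\inf_{m>0}R(m),\qquad R(m)=\frac1m+\alpha vb_2\,m-\frac{\alpha b_1}{1+b_1m}.\tag{1}$$

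The quantity $b_2/b_1+b_1/\xi=q(\log\xi\xi')'$ is nondecreasing in $q$, because $\xi\xi'$ has nonnegative Taylor coefficients. Let $q_1$ be the supremum of the $q\in(0,1)$ at which it is at most $1$, with $q_1=0$ if there are none. The **threshold curve** $v_*$ is the continuous function given by
$$v_*(q)=\Big(\sqrt{\xi(q)}-\sqrt{b_1/\alpha}\Big)_+^2\quad(q\le q_1),\qquad \alpha q\,v_*'(q)=-z\big(q,v_*(q)\big)\quad(q>q_1).\tag{2}$$

The function $z/q$ extends continuously to $q=0$, is nondecreasing in $v$, and lies between $-\alpha\xi'$ and $2\sqrt{\alpha v\xi''}$. Since $\xi'(1)<\infty$, equation (2) has a unique nonnegative solution, which is continuous on $[0,1]$. In the notation of Montanari and Subag, $v_*(1)=2u_{\rm alg}(\alpha,\xi)$, and $\alpha_{\rm alg}(\xi)$ is the largest $\alpha$ for which this value is zero.

**Proposition 2** (Informal; Montanari and Subag, 2023). *Replace the residuals by independent centered Gaussian processes with covariance $\xi(w^\top w')$. Then a two-phase algorithm reaches training error $v_*(1)+\varepsilon$ in polynomial time, and algorithms that are Lipschitz in the data cannot go below $v_*(1)-\varepsilon$.*

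That paper outlines the proof of the lower bound and defers the details to a companion paper. Our proofs use neither part of the proposition.

### 2.2 Optimization Algorithm

For $t\in\mathbb R^k$ let $\ell_i(t)=\frac12(a^\top\sigma(t)-y_i)^2$. At signal level $r\in(0,1)$ we draw fresh independent $\zeta_i\sim N(0,I_k)$ and form the perturbed manifold gradient
$$\hat g=\frac rd\,P_w\sum_{i=1}^nZ_i\,\nabla\ell_i\Big(rZ_i^\top w+\sqrt{1-r^2}\,\zeta_i\Big).\tag{3}$$

> **Algorithm 1: Perturbed gradient descent with noise annealing**
>
> **Input:** $\delta\in(0,1/4)$, an integer $K$, and any $w\in\mathbb S$.
>
> Set $\eta=K^{-14}$, $B=K^{15}$ and $S=K^{12}$.
>
> **For** epochs $s=1,\dots,S$:
> - set $r=r_s=\delta+(1-2\delta)\frac{s-1}{S-1}$;
> - repeat $B$ times: draw $\hat g$ from (3) and set $w\leftarrow(w-\eta\hat g)/|w-\eta\hat g|$.
>
> **Output:** $w$.

**Remark (Form of the noise).** In distribution, each patch is processed by its own perturbed filter $rw+\sqrt{1-r^2}\,\zeta'/|Z_{ij}|$, where $\zeta'\sim N(0,I_d)$. Zhou et al. (2019) share one perturbation among all patches. Drawing the perturbations independently is the local reparameterization of Kingma et al. (2015).

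**Remark (Convolutional effect).** The mean of $\hat g$ is the manifold gradient of
$$\mathcal L_r(w)=\frac1d\sum_{i=1}^n\mathbb E_\zeta\,\ell_i\Big(rZ_i^\top w+\sqrt{1-r^2}\,\zeta\Big).$$
Averaging the network over the noise replaces $\sigma$ by $\psi_r(u)=\mathbb E\sigma(ru+\sqrt{1-r^2}\,U)$. The residuals and the training error of this averaged network are
$$F_i=a^\top\psi_r(Z_i^\top w)-y_i,\qquad v_r(w)=|F|^2/n.$$
Throughout, $q=r^2$.

## 3 Convergence Analysis

**Theorem 3.** *Let Assumption 1 hold, and let $K=d^{C_1}$, where the integer $C_1$ is large enough in terms of $C_0$. Fix $\varepsilon>0$ and then a small enough $\delta$. With probability $1-o(1)$ over the inputs, the following holds for every initialization: with probability $1-o(1)$ over the injected noise, the output of Algorithm 1 satisfies*
$$\mathrm{Err}(w)\le v_*(1)+\varepsilon .$$
*In particular, $\mathrm{Err}(w)\le\varepsilon$ whenever $v_*(1)=0$, that is, for all $\alpha\le\alpha_{\rm alg}(\xi)$.*

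We fix $\delta$ and consider only $r\in[\delta,1-\delta]$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(e^{-\sqrt d})$, uniformly in $r$. Such events hold simultaneously for all $S$ epochs with probability $1-o(1)$.

Let $M$ be the fixed power of $d$, given by Lemma 11, that bounds $\mathcal L_r$ and its derivatives. We write $\lesssim$ for an inequality that holds up to a fixed power of $M$. The manifold gradient and Hessian are
$$g=P_w\nabla\mathcal L_r,\qquad H=P_w\big(\nabla^2\mathcal L_r-(w^\top\nabla\mathcal L_r)I\big)P_w .$$
Eigenvalues of $H$ always refer to its restriction to $w^\perp$.

**Definition 4** (Stability). A point $w$ is *unstable* at level $r$ if $|g|>M^{-3}$, or if $H$ has two eigenvalues that are at most $-1/d$ and differ by at least $1/d$. Otherwise it is *stable*.

Every local minimum is stable. We ask for two eigenvalues because this ensures that the noise acts along one of the two eigenvectors.

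### 3.1 Phase I: No Traps under Large Noise

**Theorem 5.** *Suppose $r^2\le q_1$. Then w.o.p. every stable $w$ satisfies $v_r(w)<v_*(r^2)+\delta$.*

The proof is in Appendix C. A stable point would be surrounded by an ellipsoid of nearly critical points. Above the threshold curve, that ellipsoid is exponentially larger than the expected volume of all such points.

### 3.2 Phase II: Progress through Annealing

Under smaller noise we do not rule out stable points above the curve. We show instead that annealing does not increase their distance from it. The value of $\mathcal L_r$ that corresponds to the curve is
$$\mathcal L_*(r)=\frac\alpha2\big(v_*(r^2)+\xi(1)-\xi(r^2)\big).$$

**Theorem 6.** *Suppose $r^2>q_1$. Then w.o.p. every stable $w$ with $v_r(w)\ge v_*(r^2)+\delta$ satisfies*
$$\partial_r\mathcal L_r(w)\le\mathcal L_*'(r)+\delta .$$

The proof is in Appendix D. We need two more lemmas, proved in Appendices A and D. The first compares the different losses. The second shows that an epoch with an unstable start dissipates a definite amount of loss.

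**Lemma 7.** *W.o.p., uniformly in $w\in\mathbb S$, we have $v_r(w)\le C$ and*
$$\mathcal L_r(w)-\mathcal L_*(r)=\frac\alpha2\big(v_r(w)-v_*(r^2)\big)+o(1),$$
$$v_\delta(w)\le\xi_0+C\delta,\qquad\sqrt{\mathrm{Err}(w)}\le\sqrt{v_{1-\delta}(w)}+C\delta^{1/4}.$$
*Here $C$ does not depend on $\delta$.*

**Lemma 8.** *Suppose the bounds of Lemma 11 hold. If an epoch starts at an unstable point $w_0$, then its iterates satisfy*
$$\eta\sum_{t<B}\mathbb E|g(w_t)|^2\ge K^3\eta .$$

**Proof of Theorem 3.** Fix inputs for which Theorems 5 and 6 and Lemmas 7 and 11 hold at every $r_s$.

*Step 1: few epochs have an unstable start.* Since $\hat g\perp w$, normalization moves $w-\eta\hat g$ by at most $\eta^2|\hat g|^2/2$. Hence one iteration $w\mapsto w^+$ satisfies
$$\mathcal L_r(w^+)\le\mathcal L_r(w)-\eta|g|^2-\eta g^\top(\hat g-g)+M\eta^2|\hat g|^2.\tag{4}$$

Let $\Xi$ be twice the largest absolute partial sum of the terms $\eta g^\top(\hat g-g)$, plus the sum of all the terms $M\eta^2|\hat g|^2$. Since $SB\eta^2=1/K$, Doob's inequality gives $\mathbb E\,\Xi\lesssim K^{-1/2}$.

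The loss is at most $M$, and the changes of $r$ alter it by at most $M$ in total. Summing (4) over the whole run therefore gives $\eta\sum\mathbb E|g|^2\lesssim1$. Let $N$ be the number of epochs with an unstable start. Lemma 8 yields $\mathbb EN\lesssim K^{11}=S/K$. For large $C_1$, both $\Xi$ and $MN/S$ thus tend to zero in probability, uniformly in the initialization.

*Step 2: the iterate stays near or below the curve.* Let $w^{(s)}$ be the start of epoch $s$, and let $w^{(S+1)}$ be the output. Put $\Delta_s=\mathcal L_{r_s}-\mathcal L_*(r_s)$. We have $v_*(\delta^2)\ge\xi_0-C\delta$ by (2). Lemma 7 then provides a constant $C'$, independent of $\delta$, such that:

- $\Delta_1\le C'\delta$ on all of $\mathbb S$;
- $\Delta_s(w)>C'\delta$ implies $v_{r_s}(w)\ge v_*(r_s^2)+\delta$.

Let $s_0\le S$ be the last index with $\Delta_{s_0}(w^{(s_0)})\le C'\delta$. Telescoping and using (4), we get
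$$\Delta_S(w^{(S+1)})\le C'\delta+\Xi+\sum_{s_0<s\le S}\big(\Delta_s-\Delta_{s-1}\big)(w^{(s)}).$$

Every summand is at most $2M/(S-1)$. Suppose that $s>s_0$ and that $w^{(s)}$ is stable. Then Theorem 5 forces $r_s^2>q_1$, and for all but at most one such $s$ we also have $r_{s-1}^2>q_1$. On that range $\mathcal L_*'$ is uniformly continuous, and $|\partial_r^2\mathcal L_r|\le M$. Theorem 6 therefore bounds the summand by $(\delta+o(1))(r_s-r_{s-1})$. It follows that
$$\Delta_S(w^{(S+1)})\le(C'+1)\delta+\Xi+\frac{2M(N+1)}{S-1}+o(1).$$

By Step 1 and Lemma 7, $\mathrm{Err}(w^{(S+1)})\le v_*((1-\delta)^2)+C\delta^{1/4}$ with probability $1-o(1)$. The theorem follows because $v_*$ is continuous at $1$. ∎

## 4 Extension to Perturbed SGD and Adversarial Labels

Perturbed SGD draws a uniformly random mini-batch $I$ of fixed size at each iteration. It replaces the sum in (3) by $\frac n{|I|}\sum_{i\in I}$.

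**Theorem 9.** *Theorem 3 holds for perturbed SGD with any batch size, including one.*

*Proof.* The analysis uses four properties of $\hat g$: its mean, the fourth-moment bound in Lemma 11, the Lipschitz bound on its variance in Lemma 11, and the variance lower bound (12). The mean is unchanged, and the proof of Lemma 11 applies as written. Conditionally on $\zeta_1,\dots,\zeta_n$, the mini-batch gradient has mean (3). Its variance in any direction is therefore at least that of (3), so (12) still holds. ∎

**Corollary 10.** *Suppose $\sigma_1=0$, as is the case for every even activation. Then Theorems 3 and 9 hold simultaneously for all $y\in\{\pm\sqrt{\xi_0}\}^n$. The labels may thus be chosen after seeing the inputs.*

*Proof.* Here $q_1=0$, so Theorem 5 is not needed. The events used in Lemmas 7, 11 and 12 do not involve the labels. The one remaining event, in Lemma 14, fails on their intersection with probability at most $e^{-cd^2}$ for each $y$. A union bound over the $2^n$ label vectors finishes the proof. ∎

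## 5 Discussions

**Comparison with Montanari and Subag (2023).** The curve (2), and the spectral law behind it, are theirs. They prove achievability in the Gaussian model. Their algorithm switches from message passing to Hessian descent at a radius computed from $\xi$, and their guarantee for gradient descent comes from linearization. Theorem 3 concerns the network itself and allows non-smooth activations. It uses one update rule throughout, with no knowledge of $q_1$. Their iteration count is independent of $d$, while ours is a large polynomial that we have not optimized.

**Comparison with Zhou et al. (2019).** We take from that paper the perturbed gradient, its reading as a convolution, and the division into two annealing phases. They prove a dissipativity inequality for each layer, relative to the teacher. Theorem 6 takes its place here. It is a one-sided inequality in the noise level, and it needs no reference point.

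**Connection to Spin Glasses.** Subag (2021) introduced descent along a growing radius. He also controlled the Hessian uniformly through concentration at speed $d^2$. Sellke (2023) used the fact that, at an approximate local optimum, the radial derivative lies beyond the spectral edge. This identifies the energy reached by Langevin dynamics in pure models. Theorem 6 combines that observation with annealing. Theorem 5 is a form of topological trivialization, which is known for Gaussian landscapes (Fyodorov and Le Doussal, 2014; Huang and Sellke, 2023).

**Fewer Patches.** The condition $k/d\to\infty$ prevents any filter from distorting the patch statistics of even one sample. For smaller $k$, a filter can concentrate the error on a few samples that contribute little curvature. Handling that regime seems to require information about the trajectory, and we leave it open.

**Other Related Works.** Lemma 8 follows the improve-or-localize argument of Jin et al. (2021). It verifies, for our noise, a version of the correlated negative curvature condition of Daneshmand et al. (2018). Zarifis et al. (2025) anneal the same Ornstein–Uhlenbeck smoothing to learn one neuron robustly from many samples. Montanari and Zhou (2024) and Huang et al. (2026) study algorithmic thresholds for projection pursuit, where each sample is a single Gaussian vector.

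## Appendix A: Preliminaries

### A.1 Derivatives of the Convolved Loss

Write $\psi=\psi_r$ and
$$V(u)=\operatorname{Var}\sigma\big(ru+\sqrt{1-q}\,U\big),\qquad \mathcal Oh=h''-uh'.$$
Differentiating the Gaussian density shows that $\psi'$, $V$ and each of their derivatives are bounded, by constants that may depend on $\delta$. For $V$, write the variance as half the mean squared difference of two independent copies and use that $\sigma$ is Lipschitz.

The Hermite coefficients of $\psi$ are $\sigma_\ell r^\ell$. Evaluating at $U$, we therefore have
$$\mathbb E\psi^2=b_0,\qquad\mathbb E\psi'^2=b_1,\qquad\mathbb E\psi''^2=b_2,\qquad\mathbb EV=\xi(1)-\xi(q),$$
$$\mathbb E\,\psi\,\mathcal O\psi=-b_1,\qquad\mathbb E(\mathcal O\psi)^2=b_1+b_2,\qquad\mathbb E\psi=\mathbb E\,\mathcal O\psi=\mathbb E\,\mathcal OV=0.$$

Put $u_{ij}=Z_{ij}^\top w$ and $Z_{ij}^\perp=P_wZ_{ij}$. For fixed $w\in\mathbb S$, the arrays $u$ and $Z^\perp$ are independent. We have $\mathcal L_r=\frac1d\sum_i\Phi_i(u_i)$, where $\Phi_i=\frac12F_i^2+\frac1{2k}\sum_jV(u_{ij})$. Define
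$$c_{ij}=F_ia_j\psi'(u_{ij})+\frac{V'(u_{ij})}{2k},\qquad D_{ij}=F_ia_j\psi''(u_{ij})+\frac{V''(u_{ij})}{2k},$$
$$J_i=\sum_ja_j\psi'(u_{ij})Z^\perp_{ij},\qquad\mu=\frac1d\sum_{i,j}(D_{ij}-c_{ij}u_{ij}).$$
Direct differentiation gives
$$g=\frac1d\sum_{i,j}c_{ij}Z_{ij}^\perp,\qquad H-\mu P_w=\frac1d\sum_iJ_iJ_i^\top+\frac1d\sum_{i,j}D_{ij}\big(Z^\perp_{ij}Z_{ij}^{\perp\top}-P_w\big).\tag{5}$$

The function $\Phi_i$ is the Ornstein–Uhlenbeck smoothing of $\ell_i$, so it satisfies the heat equation $r\partial_r\Phi_i=-\sum_j(\partial_j^2-u_{ij}\partial_j)\Phi_i$. Hence
$$r\,\partial_r\mathcal L_r=-\frac1{dk}\sum_{i,j}\psi'(u_{ij})^2-\mu.\tag{6}$$

### A.2 Uniform Bounds

**Lemma 11.** *There is a power $M$ of $d$, with exponent depending only on $C_0$, such that w.o.p. the following hold for all $|w|\le1$ and $r\in[\delta,1-\delta]$.*

1. *The functions $\mathcal L_r,g,H,v_r,\mu$, and their first two derivatives in $(w,r)$, have norm at most $M$.*
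2. *$\mathbb E|\hat g|^4\le M$.*
3. *For every unit vector $e$, the map $w\mapsto\operatorname{Var}(e^\top\hat g)$ is $M$-Lipschitz.*

*We also take $M\ge16d^3nk/\delta$.*

*Proof.* W.o.p. all patches satisfy $|Z_{ij}|\le2\sqrt d$. Each quantity is built from polynomially many Gaussian averages of functions of polynomial growth. Derivatives can be placed on the Gaussian density, whose variance is at least $\delta$. Each derivative then costs a factor polynomial in $d$ and $k$. ∎

Differentiating $g=P_w\nabla\mathcal L_r$ shows that, for $w_0,w\in\mathbb S$ and $h=w-w_0$,
$$\big|g(w)-g(w_0)-H(w_0)h+w_0\,g(w_0)^\top h\big|\le M|h|^2.\tag{7}$$
Here we used $w_0^\top h=-|h|^2/2$.

Let $X_i=a^\top\psi(u_i)=F_i+y_i$, let $Y_i=a^\top\mathcal O\psi(u_i)$, and put $\omega=(d/k)^{1/4}\to0$. Call $w$ *typical* if, for every $i$,
$$|X_i|+|Y_i|\le\omega\sqrt k,\qquad\Big|\frac1k\sum_jh(u_{ij})-\mathbb Eh(U)\Big|\le\omega\quad\text{for }h\in\{\psi'^2,\psi''^2,V,\mathcal OV\}.$$
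This is a condition on $u$ alone.

**Lemma 12.** *W.o.p. every $w\in\mathbb S$ is typical.*

*Proof.* Each condition concerns an average over $j$, possibly with signs, of a function $h$ with $|h|+|h'|\le C(1+|u|)$. Outside an event of probability $ne^{-ck}$, all inputs satisfy $\|Z_i\|_{\rm op}\le2\sqrt k$. By Cauchy–Schwarz, these averages are then $C$-Lipschitz in $w$.

At a fixed $w$, a deviation of $\omega/4$ has probability at most $2e^{-c\omega^2k}=2e^{-cd/\omega^2}$. A $c\omega$-net of $\mathbb S$ has at most $(C/\omega)^d$ points, so a union bound applies. ∎

**Proof of Lemma 7.** Let $h$ be $\Lambda$-Lipschitz, and let $h(U)$ be centered with sub-Gaussian norm at most $\tau\le C\Lambda$. Consider the process $\sum_ie_i\,a^\top h(Z_i^\top w)$, indexed by unit vectors $e\in\mathbb R^n$ and $w\in\mathbb S$. Its increments are sub-Gaussian for the metric
$$C\big(\tau|e-e'|+\min\{\tau,\Lambda|w-w'|\}\big).$$
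The diameter is at most $C\tau$, and the metric entropy at scale $t$ is at most $C(n+d)\Lambda/t$. The tail form of Dudley's inequality (Vershynin, 2018, Section 8.1) gives, with probability $1-Ce^{-d}$,
$$\sup_{w\in\mathbb S}\frac1n\sum_i\big(a^\top h(Z_i^\top w)\big)^2\le C\Lambda\tau .$$

We apply this bound three times.

- For $h=\psi_r$, it gives $v_r\le C$.
- For $h=\psi_\delta$, we have $\Lambda,\tau\le C\delta$, which gives the bound on $v_\delta$.
- For $h=\sigma-\psi_{1-\delta}$, we have $|h(u)|\le C(\delta|u|+\sqrt\delta)$. Thus $\tau\le C\sqrt\delta$, which gives the bound on $\mathrm{Err}$.

The formula for $\mathcal L_r$ follows from Lemma 12 with $h=V$. ∎

At a typical point with $v=v_r(w)\le C$, the definitions give
$$\frac{|c|^2}d=\alpha vb_1+o(1),\qquad\frac{|D|^2}d=\alpha vb_2+o(1),\qquad\sum_i\max_jD_{ij}^2\le\frac{Cd}k,\qquad\mu=\frac{F^\top Y}d+o(1).\tag{8}$$
Here $|c|^2$ and $|D|^2$ are sums of squares over all pairs $(i,j)$.

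## Appendix B: The Spectrum of the Hessian

Put $A=\alpha vb_2$. Let $\nu_{q,v}$ be the limiting spectral law of $\frac{b_1}dQ^\top Q+\sqrt{A/d}\,W$. Here $Q$ is an $n\times d$ standard Gaussian matrix, and $W$ is an independent GOE matrix with off-diagonal variance one.

By asymptotic freeness (Anderson et al., 2010, Chapter 5), $\nu_{q,v}$ is the free convolution of a Marchenko–Pastur law and a semicircle law. Its $R$-transform is $x\mapsto\alpha b_1/(1-b_1x)+Ax$. The matrix model shows that it is Lipschitz in $(\sqrt A,b_1)$ for the distance $W_1$. For $A>0$ it has a density (Biane, 1997).

**Lemma 13.** *Let $v>0$. The left endpoint of the support of $\nu_{q,v}$ is $-z(q,v)$. Suppose that $m>0$ satisfies*
$$Am^2+\alpha\Big(\frac{b_1m}{1+b_1m}\Big)^2\le1.\tag{9}$$
*Then for every $x>z(q,v)$,*
$$\int\log(\lambda+x)\,d\nu_{q,v}(\lambda)\le xm-\Psi(m),\qquad\Psi(m)=1+\log m+\frac{Am^2}2-\alpha\log(1+b_1m).$$

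*Proof.* The left side of (9) equals $1+m^2R'(m)$ and increases with $m$. So $R$ decreases from $\infty$ to $z$ on an interval $(0,m_*]$, and (9) says that $m\le m_*$.

Let $-z_0$ be the left endpoint, and let $s(x)=\int(\lambda+x)^{-1}d\nu_{q,v}$ for $x>z_0$. The $R$-transform gives $R(s(x))=x$ for large $x$, and hence for all $x>z_0$ by analyticity. Thus $z_0\ge z$, and $s$ is the inverse of $R|_{(0,m_*)}$. If $z_0>z$, this inverse continues $s$ analytically across $z_0$ with real values. Stieltjes inversion then gives no mass near $-z_0$, which is a contradiction.

Since $\Psi'=R$, the function $xm-\Psi(m)$ is minimized over $(0,m_*]$ at $m=s(x)$. The minimum has derivative $s(x)$ in $x$, as does the logarithmic integral. Both equal $\log x+o(1)$ as $x\to\infty$, so they coincide. ∎

**Lemma 14.** *Fix $\varepsilon>0$. W.o.p., for every $w\in\mathbb S$, the empirical spectral law of $H-\mu P_w$ on $w^\perp$ is within $W_1$-distance $\varepsilon$ of $\nu_{q,v_r(w)}$.*

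*Proof.* Fix $w$ and condition on a typical $u$ with $v\le C$. The coefficients in (5) are then fixed, and the $Z_{ij}^\perp$ are independent standard Gaussian vectors in $w^\perp$. Denote the distance in question by $T$.

*Concentration.* Consider the convex set of arrays $Z^\perp$ on which
$$\sum_i|J_i|^2+\sum_{i,j}D_{ij}^2|Z^\perp_{ij}|^2\le Cd^2.$$
By (8) and Bernstein's inequality, its complement has probability at most $e^{-cd^2}$. On this set, Cauchy–Schwarz shows that the matrix in (5) is a $C$-Lipschitz function of $Z^\perp$, from the Euclidean norm to the nuclear norm.

Hence $T$ is $C/d$-Lipschitz on the set, and so is the spectral average of any $1$-Lipschitz function. We extend these functions to the whole space and apply Gaussian concentration. Each deviates from its median by a fixed amount with probability at most $e^{-cd^2}$.

*Decoupling.* Let $e_i\in\mathbb R^k$ be the unit vector along $(a_j\psi'(u_{ij}))_j$, so that $J_i$ is a multiple of $Z_i^\perp e_i$. In the last sum of (5), replace the component $Z_i^\perp e_i$ of $Z_i^\perp$ by an independent copy. That sum becomes independent of all the $J_i$.

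The change is a sum over $i$ of independent centered matrices. Its expected squared Frobenius norm is at most $C\sum_i\max_jD_{ij}^2=o(1)$.

*Gaussian replacement.* The matrix $Z_{ij}^\perp Z_{ij}^{\perp\top}-P_w$ has the same mean and covariance as a GOE matrix on $w^\perp$. For both, the expected cube of the Schatten $3$-norm is at most $Cd^3$. Replace these matrices by independent GOE matrices, one at a time, and expand the resolvent to third order.

The first two orders cancel. At a fixed non-real argument, Hölder's inequality bounds the total change in the expected Stieltjes transform by
$$\frac Cd\sum_{i,j}|D_{ij}|^3\le C\max_{i,j}|D_{ij}|=o(1).$$
The last sum in (5) has now become $|D|/d$ times a GOE matrix. The $J_i$ are independent centered Gaussian vectors with covariance $(b_1+o(1))P_w$, uniformly in $i$. By (8), this matches the model that defines $\nu_{q,v}$.

*Conclusion.* Along any sequence on which $(q,v)$ converges, the expected spectral law therefore converges weakly to the corresponding $\nu$. Its second moment is bounded. Together with concentration, this gives $T\to0$ in probability, uniformly in $r$, $u$ and $y$. Thus $\mathbb P(T>\varepsilon/2\mid u)\le e^{-cd^2}$.

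Take a union bound over an $M^{-2}$-net of $\mathbb S$, which has $e^{O(d\log d)}$ points. Lemmas 7 and 12 supply the conditions on $u$, and Lemma 11 extends the bound from the net to $\mathbb S$. ∎

**Lemma 15.** *Fix $\gamma>0$. W.o.p. every stable $w$ with $v=v_r(w)\ge\delta$ satisfies $\mu\ge z(q,v)-\gamma$.*

*Proof.* The law $\nu_{q,v}$ has no atoms and gives positive mass to $(-\infty,-z+\gamma/2)$. This half-line therefore contains two separated open intervals of positive mass. Every law close enough in $W_1$ charges both. The required closeness and the separation can be chosen uniformly, because $(q,v)$ ranges over a compact set.

By Lemma 14, $H-\mu P_w$ has two eigenvalues below $-z+\gamma/2$ that differ by a positive constant. If $\mu<z-\gamma$, the corresponding eigenvalues of $H$ lie below $-\gamma/2$, and $w$ is unstable. ∎

## Appendix C: Proof for Phase I

**Proof of Theorem 5.** By passing to subsequences, we may assume that $r$ converges. We evaluate $q$, $\xi=\xi(q)$ and the $b$'s at the limit. By Lemma 7 and compactness, it suffices to prove the following claim.

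> For each $v_0\ge v_*(q)+\delta$ there is $\theta>0$ such that w.o.p. no stable $w_0$ with $v_r(w_0)\ge\delta$ has $|v_r(w_0)-v_0|\le\theta^2$.

Put
$$A=\alpha v_0b_2,\qquad m=(\alpha v_0b_1)^{-1/2},\qquad\Gamma=v_0(1+b_1m)^2=\big(\sqrt{v_0}+\sqrt{b_1/\alpha}\big)^2 .$$
By (2), $\Gamma>\xi$. The left side of (9) equals $b_2/b_1+b_1/\Gamma$, which is at most $1$ because $q\le q_1$. So Lemma 13 applies to this $m$.

Let $\rho=M^{-2}$, and let $\Omega$ be the volume of a $(d-1)$-dimensional ball of radius $\rho$. Consider the weighted surface area
$$\mathcal V=\frac1\Omega\int_{\mathbb S}e^{dm\mu(w)}\,\mathbf 1\big\{w\text{ typical},\ |v_r(w)-v_0|\le2\theta^2,\ |g(w)|\le(1+\theta)\rho\big\}\,dw .$$
The constants $C$ below do not depend on the small parameter $\theta$.

*Step 1: a stable point makes $\mathcal V$ large.* Work on the events of Lemmas 11, 12, 14 and 15, with $\varepsilon=\theta^2$ and $\gamma=\theta$. Suppose that $w_0$ exists, and write $H$ and $\mu_0$ for the values at $w_0$.

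For $h\perp w_0$ with $h^\top(H^2+\theta^2I)h\le\rho^2$, let $w=\sqrt{1-|h|^2}\,w_0+h$. Since $|h|\le\rho/\theta$, (7) gives $|g(w)|\le\rho+o(\rho)$. The values of $v_r$ and $\mu$ change by $o(1)$, and the map $h\mapsto w$ does not decrease area. Hence, with the determinant taken on $w_0^\perp$,
$$\mathcal V\ge e^{dm\mu_0-o(d)}\det(H^2+\theta^2I)^{-1/2}.$$

The function $z$ is locally Lipschitz in $v>0$, so Lemma 15 gives $\mu_0\ge z(q,v_0)-2\theta$. Thus $|\lambda+\mu_0|+\theta\le\lambda+\mu_0+5\theta$ on the support of $\nu_{q,v_0}$. The function $\log(|\cdot|+\theta)$ is $1/\theta$-Lipschitz. Lemmas 14 and 13 now give
$$\frac{\log\det(H^2+\theta^2I)}{2(d-1)}\le\int\log(\lambda+\mu_0+5\theta)\,d\nu_{q,v_0}+C\theta\le m\mu_0-\Psi(m)+C\theta .$$
Since $\mu_0$ is bounded below, we conclude that
$$\frac1d\log\mathcal V\ge\Psi(m)-C\theta-o(1).\tag{10}$$

*Step 2: the mean of $\mathcal V$.* Fix $w$. Given $u$, the gradient $g$ is a centered Gaussian vector in $w^\perp$ with variance $|c|^2/d^2$ per coordinate. If $u$ meets the first two conditions in $\mathcal V$, then (8) bounds its density by
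$$\big(dm^2/2\pi\big)^{(d-1)/2}e^{C\theta d+o(d)}.$$
The area of $\mathbb S$ is $(2\pi e/d)^{(d-1)/2}e^{o(d)}$. By (8) we also have $d\mu=F^\top Y+o(d)$, and $|F|^2/n$ is within $2\theta^2$ of $v_0$. Thus, for any fixed real $\kappa$,
$$\frac1d\log\mathbb E\mathcal V\le\frac12+\log m+\frac{\alpha\kappa v_0}2+\frac1d\sum_i\log E_i+C\theta+o(1),\tag{11}$$
where
$$E_i=\mathbb E\Big[e^{mF_iY_i-\kappa F_i^2/2}\,\mathbf 1\{|X_i|+|Y_i|\le\omega\sqrt k\}\Big].$$
For a parameter $t>0$, we choose
$$\kappa=\frac{(t-1)(1+b_1m)^2}{b_0}+m^2(b_1+b_2).$$

*Step 3: computing $E_i$.* By the central limit theorem, $(X_i,Y_i)$ converges in law to a centered Gaussian pair $(X,Y)$ with covariance
$$\Sigma=\begin{pmatrix}b_0&-b_1\\-b_1&b_1+b_2\end{pmatrix}.$$
This matrix is invertible, because a non-affine Lipschitz function is not a multiple of a single Hermite polynomial.

Given $X$, the variable $Y$ has mean $-b_1X/b_0$ and variance $b_1+b_2-b_1^2/b_0$. Integrate out $Y$ and substitute $F=X-y_i$. The Gaussian expectation becomes
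$$\frac1{\sqrt{2\pi b_0}}\int\exp\Big(-\frac{t(1+b_1m)^2F^2+2(1+b_1m)y_iF+y_i^2}{2b_0}\Big)dF=\frac{\exp\big(y_i^2(1/t-1)/(2b_0)\big)}{\sqrt t\,(1+b_1m)} .$$

To pass to this limit we check uniform integrability. Let $T=|\Sigma^{-1/2}(X_i,Y_i)^\top|$. Since the Gaussian expectation is finite at $y_i=0$ and the labels are bounded, there is $\epsilon>0$ with
$$mF_iY_i-\kappa F_i^2/2\le(1-2\epsilon)T^2/2+C.$$
Each one-dimensional projection of $\Sigma^{-1/2}(X_i,Y_i)^\top$ is $k^{-1/2}$ times a sum of $k$ independent centered sub-Gaussian variables of variance one. For $x\le C\omega\sqrt k=o(\sqrt k)$, its log moment generating function at $x$ is therefore $(1+o(1))x^2/2$.

Chernoff's bound over a fine finite set of directions gives $\mathbb P(T\ge x)\le Ce^{-(1-\epsilon)x^2/2}$ in that range. The indicator in $E_i$ removes all larger values of $T$. Hence $E_i$ equals the Gaussian value times $1+o(1)$, uniformly over the bounded labels.

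*Step 4: comparison.* Substitute this value into (11), using $\alpha v_0b_1m^2=1$. We obtain
$$\frac1d\log\mathbb E\mathcal V\le\Psi(m)+\frac\alpha2\varphi(t)+C\theta+o(1),\qquad\varphi(t)=\frac{(t-1)\Gamma+(1/t-1)\xi_0}{b_0}-\log t .$$
We have $\varphi(1)=0$ and $\varphi'(1)=(\Gamma-\xi)/b_0>0$. Fix $t<1$ with $\varphi(t)<0$, and then take $\theta$ small. By Markov's inequality, (10) has probability at most $e^{-cd}$. This proves the claim. ∎

## Appendix D: Proof for Phase II

### D.1 Proof of Theorem 6

By (6) and Lemma 12, $r\partial_r\mathcal L_r=-\alpha b_1-\mu+o(1)$. By (2), $r\mathcal L_*'(r)=-\alpha b_1-z(q,v_*(q))$.

Apply Lemma 15 with $\gamma=\delta^2/2$. Since $z$ is nondecreasing in $v$, we get $\mu\ge z(q,v_*(q))-\delta^2/2$. Subtracting the two identities and dividing by $r\ge\delta$ proves the theorem. ∎

### D.2 Proof of Lemma 8

Suppose instead that $\mathcal D=\eta\sum_{t<B}\mathbb E|g(w_t)|^2<K^3\eta$. The displacement $h_t=w_t-w_0$ is the sum of the drift, a martingale, and the normalization errors. Since $\eta B=K$, for all $t\le B$ we have
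$$\mathbb E|h_t|^2\lesssim K\mathcal D+K\eta+(K\eta)^2\lesssim K^{-10}.$$

*Case 1: $|g(w_0)|>M^{-3}$.* Then
$$\mathbb E|g(w_t)|^2\ge\tfrac12M^{-6}-M^2\,\mathbb E|h_t|^2\ge\tfrac14M^{-6}.$$
So $\mathcal D\gtrsim K$, which contradicts $\mathcal D<K^{-11}$.

*Case 2: $H(w_0)$ has two eigenvalues that are at most $-1/d$ and differ by at least $1/d$.* On $w_0^\perp$, the quadratic forms of $H$ and $\nabla^2\mathcal L_r$ differ by a multiple of the identity. One of the two unit eigenvectors, say $e$, therefore satisfies $|e^\top\nabla^2\mathcal L_re|\ge1/(2d)$. Denote its eigenvalue by $-\lambda$, so that $1/d\le\lambda\le M$.

We first show that the noise acts along $e$. Let $\Theta_i$ be the Hessian of $t\mapsto\mathbb E\ell_i(t+\sqrt{1-q}\,\zeta)$ at $rZ_i^\top w_0$. Then
$$e^\top\nabla^2\mathcal L_re=\frac qd\sum_ie^\top Z_i\Theta_iZ_i^\top e.$$
Bessel's inequality gives $\operatorname{Var}\phi(\zeta)\ge|\mathbb E\zeta\phi(\zeta)|^2$ for every square-integrable $\phi$. Combining this with Gaussian integration by parts and Cauchy–Schwarz, we find that at $w_0$,
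$$\operatorname{Var}(e^\top\hat g)\ge\frac{q(1-q)}{d^2}\sum_i|\Theta_iZ_i^\top e|^2\ge\frac{(1-q)\,(e^\top\nabla^2\mathcal L_re)^2}{q\sum_i|Z_i^\top e|^2}\ge\frac\delta{16d^3nk}\ge\frac1M.\tag{12}$$

Let $N_t=e^\top(\hat g_t-g(w_t))$. By (12) and Lemma 11,
$$\mathbb EN_t^2\ge\frac1M-M\,\mathbb E|h_t|\ge\frac1{2M}.$$
By (7), the coordinate $x_t=e^\top h_t$ satisfies
$$x_{t+1}=(1+\eta\lambda)x_t-\eta e^\top g(w_0)-\eta N_t+\epsilon_t,\qquad|\epsilon_t|\le M\eta|h_t|^2+\eta^2|\hat g_t|^2 .$$
Put $\beta=(1+\eta\lambda)^{-1}$ and $\mathcal M=\eta\sum_{t<B}\beta^{t+1}N_t$. Solving the recursion gives, for a deterministic number $\bar x$,
$$\bar x-\mathcal M=\beta^Bx_B-\sum_{t<B}\beta^{t+1}\epsilon_t .$$
Consequently,
$$\mathbb E|\bar x-\mathcal M|\lesssim e^{-K/(2d)}+K^{-9}.\tag{13}$$

On the other hand, $\beta^{t+1}\ge1/3$ whenever $t+1\le1/(\eta M)$, so $\mathbb E\mathcal M^2\gtrsim\eta$. Burkholder's inequality gives $\mathbb E\mathcal M^4\lesssim(K\eta)^2$. Since $\mathcal M$ is centered, $|\bar x|\le\mathbb E|\bar x-\mathcal M|$. Hölder's inequality then yields
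$$2\,\mathbb E|\bar x-\mathcal M|\ge\mathbb E|\mathcal M|\ge\frac{(\mathbb E\mathcal M^2)^{3/2}}{(\mathbb E\mathcal M^4)^{1/2}}\gtrsim\frac{\sqrt\eta}K=K^{-8}.$$
This contradicts (13) once $K$ is a large enough power of $M$. ∎
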